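# Clustering pursuit over multiple nonsparse graphs: a square-root gain from joint estimation

Claude

*Autonomous unpublished manuscript*

## Summary

Given samples from $L$ Gaussian graphical models on the same $p$ nodes, we ask which precision matrices agree at each entry when none of them is sparse. Suppose that the eigenvalues lie in a fixed interval and that any two values of an entry are either equal or at least $\eta$ apart. Suppose also that any two matrices differ in at most $1/\eta$ entries of a row and in at most $s$ entries overall, with $s$ replaced by $p$ when it is larger. We give a polynomial-time method that recovers every element-wise cluster from
$$\eta^{-2}+\eta^{-1}\sqrt{s/L}$$
observations per graph, up to logarithmic factors. For $s\ge5$ and $\eta$ below a constant, no method can use fewer in the worst case, up to logarithmic factors and a factor $L^{O(1/\log(1/\eta))}$. The last factor is bounded when $L$ is polynomial in $1/\eta$, and it is needed only for $L$ in a window just below $s\eta^2$. In this sense joint estimation divides the dimension-dependent cost by $\sqrt L$, and not by $L$. For unequal sample sizes and an arbitrary prior graph over the $L$ models, we obtain a sufficient condition in terms of effective resistances.

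**Key Words:** Differential networks, effective resistance, element-wise clustering, minimax lower bound, multiple networks.

## 1 Introduction

Networks observed under related conditions, such as gene networks of several cancer subtypes, tend to share most of their interactions. The interactions that change are often the object of study, while the shared part may be dense and of no direct interest. This article determines how many observations are needed to find all the changes, and how that number falls as more networks are analyzed together.

Zhu, Shen and Pan [22] formulated the problem as element-wise clustering of $L$ precision matrices along a prior graph. They pursued clustering together with sparseness, and assessed the benefit of joint estimation at about $L/\log L$ when there are few break points. Their proof requires the separation to dominate a term proportional to the number of nonzero entries divided by the sample size. It therefore does not cover nonsparse matrices, although these appear in their third simulated example. Other guarantees for multiple graphs also rest on sparsity of each matrix [2, 9, 16].

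For two graphs, the difference of the precision matrices can be estimated directly. Support recovery has been proved under incoherence or irrepresentability conditions [12, 18, 21], and by density-ratio fitting from order $s^2\log p$ observations for $s$ changes [15]. Without incoherence, Cai and Zhang [3] obtained Frobenius-norm rates when $n\gtrsim s\log p$ and the difference has bounded Frobenius norm. Zhao, Ma and Kolar [20] obtained minimax rates when it has bounded $L_1$ norm. With eigenvalue bounds alone and of order $p$ changes, these results give nothing for $n<p$. They also do not say whether further graphs help.

It is not obvious that further graphs should help. Each may differ from every other in order $p$ entries, so that no two samples can be pooled, and the total sample size may be far below $p$. We show that they help nonetheless. For the complete prior graph, with $N$ the total and $n_{\min}$ the smallest sample size, the conditions for recovery are essentially
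$$n_{\min}\gtrsim\eta^{-2},\qquad n_{\min}N\gtrsim s\,\eta^{-2}. \tag{1}$$
Corollary 1 shows that (1) suffices up to logarithmic factors, under the assumptions in the Summary. Theorem 2 shows that it is necessary for small $\eta$, up to logarithmic factors and a factor $(N/n_{\min})^{O(1/\log(1/\eta))}$.

Computationally, we alternate between gradient steps on pairwise estimating equations, a least-squares projection that reconciles the pairs, and thresholding. The equations are those of [21, 18]. The projection and its link to electrical networks are familiar from estimation with relative measurements [1, 13]. The thresholding rule is from [8], and comparing the iterates with an oracle follows the idea of [19].

Theoretically, the main point is that the dimension enters only through a noise term that is uncorrelated across pairs of graphs, and can therefore be averaged. A square root of the dimension appears in related ways in tensor-product sketching [5] and in signal detection for regression [10]. Our lower bound hides a change behind a dense nuisance shared by all graphs. It is related to the moment matching of Verzelen and Gassiat [17] and to the polynomial estimators of Kong and Valiant [14]. Here a tilted prior makes the marginal likelihood explicit, and the problem reduces to constructing one rational function.

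Section 2 describes the model and the method, and Section 3 gives the algorithm. Section 4 states the upper and lower bounds, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Proposed method

We observe $L\ge2$ independent samples. The $l$th has $n_l$ observations from $\mathcal N(0,\Sigma_l)$, with precision matrix $\Omega_l=\Sigma_l^{-1}=(\omega_{jkl})$. Unknown means can be removed by orthogonal contrasts, at the cost of one observation per sample. Put $N=\sum_l n_l$, $n_{\min}=\min_l n_l$ and $\zeta=\log(pN)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathrm{sym}(B)=(B+B^T)/2$.

### 2.1 Element-wise clusters without sparseness

Let $\mathcal U=(\{1,\dots,L\},\mathcal E)$ be a connected simple graph, the prior graph. For an edge $e=(l,l')$ with $l<l'$, write $\Delta_e=\Omega_l-\Omega_{l'}$. Let $\mathcal F$ be a known set of exempt positions, either empty or the whole diagonal. The second choice corresponds to [22], where diagonals are not clustered.

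**Assumption A** (Eigenvalues). For a constant $M>1$, $M^{-1}I\preceq\Omega_l\preceq MI$ for all $l$.

**Assumption B** (Separation). For some $\eta\in(0,1]$, every $e\in\mathcal E$ and every $(j,k)\notin\mathcal F$, either $(\Delta_e)_{jk}=0$ or $|(\Delta_e)_{jk}|\ge\eta$.

*Exact recovery* means deciding correctly whether $(\Delta_e)_{jk}=0$, for all $e\in\mathcal E$ and all $(j,k)\notin\mathcal F$. When $\mathcal U$ is complete, this gives the partition of the $L$ graphs into clusters at every nonexempt entry.

Let $\mathcal A_e$ be the union of $\mathcal F$ and the support of $\Delta_e$. Let $D$ bound the number of elements of any $\mathcal A_e$ in one row, and let $s_e$ satisfy
$$s_e\ge\|\Delta_e\|_F^2+\eta^2|\mathcal F| .$$
These two quantities impose no further assumption. Since $\|\Delta_e\|\le M$, we may always take $D=1+M^2/\eta^2$ and
$$s_e=2M^2\min(p,|\mathcal A_e|), \tag{2}$$
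or any larger value. Assumption B gives $\eta^2|\mathcal A_e|\le s_e$.

### 2.2 Estimating equations over the prior graph

For $e=(l,l')$,
$$\mathrm{sym}(\Sigma_l\Delta_e\Sigma_{l'})+\Sigma_l-\Sigma_{l'}=0. \tag{3}$$
Replacing the covariance matrices by independent sample covariance matrices leaves (3) unbiased. Each entry then has a linear noise term with variance of order $1/n_l+1/n_{l'}$. It also has a bilinear noise term with variance of order $\|\Delta_e\|_F^2/(n_ln_{l'})$, which dominates in high dimensions.

The bilinear terms of distinct edges are uncorrelated, even when the edges share a vertex. The true differences, on the other hand, sum to zero around every cycle of $\mathcal U$. Enforcing these constraints averages the bilinear noise.

Give each edge a conductance $c_e>0$, and let $d_l=\sum_{e\ni l}c_e$. The effective resistance $R_e$ of $e=(l,l')$ is the smallest constant such that
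$$(x_l-x_{l'})^2\le R_e\sum_{f=(m,m')\in\mathcal E}c_f(x_m-x_{m'})^2\qquad\text{for all }x\in\mathbb R^L. \tag{4}$$
On arrays $B=(B_e)_{e\in\mathcal E}$ of symmetric matrices, use the inner product $\langle B,B'\rangle_c=\sum_ec_e\,\mathrm{tr}(B_eB'_e)$. Let $P$ be the orthogonal projection onto arrays of the form $B_{(l,l')}=\Theta_l-\Theta_{l'}$. It solves the same weighted least-squares problem at each position $(j,k)$. We have $P\Delta=\Delta$, and (4) gives
$$|\{(PB)_e\}_{jk}|\le R_e^{1/2}\|B\|_c. \tag{5}$$

## 3 Computation

Set $\tau=\eta/2$ and $\lambda=\eta/(4M^4)$. Let $\phi$ be the odd continuous function that is zero on $[0,\lambda]$, affine on $[\lambda,\tau]$, and equal to the identity on $[\tau,\infty)$. The map $\Phi$ applies $\phi$ to all entries outside $\mathcal F$ and leaves the others unchanged.

Let $H=M+D\eta$. The map $\Pi$ projects each $B_e$, in Frobenius norm, onto
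$$\mathcal C_e=\{B=B^T:\ \|B\|\le H,\ \|B\|_F\le2\sqrt{s_e}\}.$$
This projection keeps the eigenvectors and replaces each eigenvalue $x$ by $tx$ clipped to $[-H,H]$. Here $t\in[0,1]$ is the largest value that meets the Frobenius constraint.

**Algorithm 1:**

**Step 1.** (Initialization) Put $T=1+\lceil2M^4\log(8M\sqrt{pN})\rceil$. From sample $l$, form $T$ disjoint batches of size $m_l=\lfloor n_l/T\rfloor$, with uncentered sample covariance matrices $S_l^0,\dots,S_l^{T-1}$. Set $B^0=0$.

**Step 2.** (Iteration) For $t=0,\dots,T-1$, compute for every $e=(l,l')$
$$\tilde B_e^t=B_e^t-M^{-2}\{\mathrm{sym}(S_l^tB_e^tS_{l'}^t)+S_l^t-S_{l'}^t\}.$$
Then set $V^t=P\tilde B^t$ and $B^{t+1}=\Pi\Phi(V^t)$.

**Step 3.** (Decision) Return $\hat\Delta=V^{T-1}$. Declare $\omega_{jkl}=\omega_{jkl'}$ when $|(\hat\Delta_e)_{jk}|\le\eta/2$.

Counting an eigendecomposition as $O(p^3)$ operations, the cost is $O\{Np^2+L^3+\zeta(|\mathcal E|p^3+L^2p^2)\}$. No precision matrix is estimated at any stage.

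## 4 Theory

Throughout, $C$, $a$, $b$ and $\eta_0$ are positive constants depending only on $M$. The value of $C$ may change from line to line.

### 4.1 A resistance rule for exact recovery

**Theorem 1** *(Resistance rule) Under Assumptions A and B, let the conductances satisfy $R_e\le\eta^2$ for all $e\in\mathcal E$. There is a constant $C$ such that, if*
$$n_l\ge C\zeta^3(1+D\eta)^2d_l\quad\text{for all }l,\qquad n_ln_{l'}\ge C\zeta^6c_es_e\quad\text{for all }e=(l,l'), \tag{6}$$
*then with probability at least $1-1/(pN)$ every entry of $\hat\Delta-\Delta$ is smaller than $\eta/2$ in absolute value. On this event Algorithm 1 achieves exact recovery.*

Thus, up to logarithms, a pair of samples supports a conductance $n_ln_{l'}/s_e$, and the total conductance at a vertex is limited by its own sample size. The resolution attained is the square root of the largest edge resistance.

**Corollary 1** *Suppose that Assumptions A and B hold and $\min(p,|\mathcal A_e|)\le s$ for all $e$. With suitable conductances, the conclusion of Theorem 1 holds in the following cases.*

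*(i) The graph $\mathcal U$ is complete, and*
$$n_{\min}\ge C\zeta^3(\eta^{-1}+D)^2,\qquad n_{\min}N\ge C\zeta^6s\,\eta^{-2}.$$

*(ii) All sample sizes equal $n$, the graph $\mathcal U$ is $k$-regular and edge-transitive, and*
$$n\ge C\zeta^3\{(\eta^{-1}+D)^2+\eta^{-1}\sqrt{s/k}\}.$$
*For the serial graph the same condition suffices with $k=1$.*

### 4.2 Necessary conditions

Now let $\mathcal U$ be complete and $5\le s\le p$, with $s=p$ if the diagonal is exempt. Let $\mathcal M(s,D)$ be the class of families $(\Omega_1,\dots,\Omega_L)$ that satisfy Assumptions A and B, the row bound $D$, and $\min(p,|\mathcal A_e|)\le s$ for all $e$. For $s=p$ the total number of changes is unrestricted.

**Theorem 2** *(Lower bound) There are constants $a,b,\eta_0$ with the following property. Let $\eta\le\eta_0$, $D\ge2$ and*
$$\chi=(N/n_{\min})^{a/\log(1/\eta)}.$$
*Suppose that some procedure achieves exact recovery, even of the off-diagonal entries alone, with probability at least $3/4$ at every member of $\mathcal M(s,D)$. Then*
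$$\eta^2n_{\min}\ge b\log p, \tag{7}$$
$$\max(\eta^2n_{\min},\chi)\,N\ge\frac{b\,s}{\log^2(1/\eta)}. \tag{8}$$

The families used to prove (8) have only one changed edge. So when the diagonals are unrestricted, finding a single changed edge is essentially as hard as finding order $p$ of them in every graph.

**Corollary 2** *(Gain from joint estimation) Let all sample sizes equal $n$, and let $\eta\le\eta_0$ and $2\le D\le1/\eta$. Let $n^*$ be the smallest $n$ at which exact recovery is possible with probability at least $3/4$ throughout $\mathcal M(s,D)$. Put*
$$n^\circ=\eta^{-2}+\eta^{-1}\sqrt{s/L},\qquad\chi=L^{a/\log(1/\eta)}.$$
*Then*
$$\frac{n^\circ}{C\sqrt\chi\,\log^2(1/\eta)}\le n^*\le Cn^\circ\log^3(pL/\eta).$$
*The factor $\sqrt\chi$ can be omitted if $L\chi^2\le s\eta^2$ or $L\ge s\eta^2$. The upper bound is attained by Algorithm 1.*

### 4.3 An illustrative example

Let $\Omega_0$ be any matrix with eigenvalues in $[1,2]$, however dense. Let $\Omega_l=\Omega_0+\eta G_l$, where $G_l$ is the adjacency matrix of an arbitrary perfect matching and $\eta$ is a small fixed constant. Two such graphs may differ in $2p$ entries.

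Take $L=\lceil\sqrt p\,\rceil$. By Corollary 2, all differences are recovered from order $p^{1/4}\log^3p$ observations per graph. The total sample size is then of order $p^{3/4}\log^3p$, so even the pooled sample covariance matrix is singular for large $p$.

Over $\mathcal M(p,2)$, the exponent $1/4$ cannot be lowered. By the case $L=2$ of Corollary 2, a procedure that sees only the two samples being compared needs order $\sqrt p$ observations per graph in the worst case.

## 5 Discussion

Clustering pursuit does not require sparseness. Without it, the dimension-dependent cost is $\eta^{-1}\sqrt{s/L}$ observations per graph, in the sense of Corollary 2. Adding graphs helps until $L$ reaches about $s\eta^2$. After that, the cost is essentially that of estimating one number per graph to accuracy $\eta$.

Several points remain unsettled. The logarithmic factors in our two bounds differ. For $s\eta^2/\chi^2<L<s\eta^2$ there is a further gap of at most $\sqrt\chi$, which higher-order estimators such as those of [14] might exploit. We do not know whether the term $D^2$ is needed when $D\gg1/\eta$.

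Theorem 1 covers every connected prior graph, but we prove it sharp only in the worst case over families on the complete graph. Finally, Algorithm 1 needs $M$, $\eta$ and the bounds $D$ and $s_e$. We have not studied data-driven tuning or numerical performance.

## 6 Appendix

We use two Gaussian inequalities.

* If $f$ is a polynomial of degree at most $k$ in jointly Gaussian variables and $q\ge2$, then $\|f\|_{L_q}\le(q-1)^{k/2}\|f\|_{L_2}$ [11, Theorem 5.10]. By Markov's inequality,
$$\mathbb P\{|f|>\mathrm e\,q^{k/2}\|f\|_{L_2}\}\le \mathrm e^{-q}. \tag{9}$$
* Let $G$ be an $m\times k$ matrix of independent $\mathcal N(0,1)$ variables, with $k\le m$. Each of the events $\sigma_{\max}(G)>\sqrt m+\sqrt k+t$ and $\sigma_{\min}(G)<\sqrt m-\sqrt k-t$ has probability at most $\mathrm e^{-t^2/2}$ [6, Theorem II.13].

Taking $x$ in (4) to be the indicator of a vertex gives $d_l\ge\eta^{-2}\ge1$. Also $T\le C\zeta$. So when the constant in (6) is large,
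$$n_l\ge T,\qquad m_l\ge n_l/(2T),\qquad TL\le N,\qquad \textstyle\sum_ec_e\le N. \tag{10}$$

**Lemma 1** *Assume the conditions of Theorem 1. Fix arrays $B$ and $G$, with $B_e\in\mathcal C_e$ for all $e$. Let $S_l$ be the sample covariance matrix of one batch, let $E_l=S_l-\Sigma_l$, and for $e=(l,l')$ put*
$$\xi_e=\mathrm{sym}(S_lB_eS_{l'}-\Sigma_lB_e\Sigma_{l'})+E_l-E_{l'}.$$
*Then $|\langle G,\xi\rangle_c|\le\|G\|_c/(4M^6)$ with probability at least $1-2(pN)^{-4}$.*

**Proof:** Put $U_e=c_eG_e$, so that $\|G\|_c^2=\sum_e\|U_e\|_F^2/c_e$. Then $\langle G,\xi\rangle_c=f_1+f_2$, where
$$f_1=\sum_e\mathrm{tr}\{U_e(E_lB_e\Sigma_{l'}+\Sigma_lB_eE_{l'}+E_l-E_{l'})\},\qquad f_2=\sum_e\mathrm{tr}(U_eE_lB_eE_{l'}).$$
For any fixed matrix $A$,
$$\mathbb E\{\mathrm{tr}(AE_l)\}^2=\frac2{m_l}\big\|\Sigma_l^{1/2}\mathrm{sym}(A)\Sigma_l^{1/2}\big\|_F^2\le\frac{2M^2\|A\|_F^2}{m_l}. \tag{11}$$

Write $f_1=\sum_l\mathrm{tr}(A_lE_l)$. Since $\|B_e\|\le H$, we have $\|A_l\|_F\le2HM\sum_{e\ni l}\|U_e\|_F$. By the Cauchy–Schwarz inequality,
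$$\|A_l\|_F^2\le4H^2M^2d_l\sum_{e\ni l}\|U_e\|_F^2/c_e.$$
The $E_l$ are independent and centered, so (11) gives
$$\mathbb Ef_1^2\le16M^4H^2\max_l(d_l/m_l)\,\|G\|_c^2.$$

The terms of $f_2$ are uncorrelated. Indeed, if $e\ne e'$, then some endpoint $l$ of $e$ is not in $e'$, and the product of the two terms is linear in $E_l$.

For a single term, condition on $E_{l'}$ and apply (11). Then apply (11) again to each entry of $B_eE_{l'}U_e$. This gives
$$\mathbb E\{\mathrm{tr}(U_eE_lB_eE_{l'})\}^2\le\frac{2M^2}{m_l}\,\mathbb E\|B_eE_{l'}U_e\|_F^2\le\frac{4M^4\|B_e\|_F^2\|U_e\|_F^2}{m_lm_{l'}}.$$
Since $\|B_e\|_F^2\le4s_e$,
$$\mathbb Ef_2^2\le16M^4\max_e\{c_es_e/(m_lm_{l'})\}\,\|G\|_c^2.$$

Apply (9) with $q=4\zeta$ to $f_1$ and $f_2$, which have degrees at most 2 and 4. Use $H\le M(1+D\eta)$, $T\le C\zeta$ and (10). If the constant in (6) is large, each of $|f_1|$ and $|f_2|$ exceeds $\|G\|_c/(8M^6)$ with probability at most $(pN)^{-4}$. □

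**Proof of Theorem 1:** Define $(QB)_e=B_e-M^{-2}\mathrm{sym}(\Sigma_lB_e\Sigma_{l'})$. On symmetric matrices, the map $B\mapsto\mathrm{sym}(\Sigma_lB\Sigma_{l'})$ is self-adjoint, with quadratic form $\|\Sigma_l^{1/2}B\Sigma_{l'}^{1/2}\|_F^2$. Its eigenvalues therefore lie in $[M^{-2},M^2]$, and $Q$ has norm at most $\rho=1-M^{-4}$.

Let $\xi^t$ be the array of Lemma 1 formed from $B^t$ and batch $t$. By (3) and $P\Delta=\Delta$,
$$V^t=\Delta+PQ(B^t-\Delta)-M^{-2}P\xi^t. \tag{12}$$

*An oracle sequence.* Let $J$ set to zero the entries of each $B_e$ outside $\mathcal A_e$. Put $Z^0=0$ and
$$Y^t=PQZ^t-M^{-2}P\xi^t,\qquad Z^{t+1}=JY^t.$$
Then
$$Y^t=-M^{-2}\sum_{u=0}^t(PQJ)^{t-u}P\xi^u.$$
The operators here are nonrandom. By (5) and $R_e\le\eta^2$, a given entry of $(PQJ)^{t-u}P\xi^u$ equals $\langle G,\xi^u\rangle_c$ for a nonrandom $G$ with $\|G\|_c\le\eta\rho^{t-u}$.

The array $B^u$ depends only on earlier batches and satisfies $B_e^u\in\mathcal C_e$. So Lemma 1 applies conditionally on those batches. By (10), there are at most $T^2L^2p^2\le(pN)^2$ choices of $(t,u,e,j,k)$. Hence, with probability at least $1-1/(pN)$,
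$$|(Y_e^t)_{jk}|\le M^{-2}\,\frac{\eta}{4M^6}\,\frac1{1-\rho}=\lambda\qquad\text{for all }t,e,j,k. \tag{13}$$
We work on this event.

*The nonlinear steps act linearly on the oracle sequence.* Outside $\mathcal A_e$, the entries of $\Delta_e+Y_e^t$ are at most $\lambda$ in absolute value. On $\mathcal A_e\setminus\mathcal F$ they are at least $\eta-\lambda\ge\tau$ in absolute value. Thus $\Phi(\Delta+Y^t)=\Delta+Z^{t+1}$.

The symmetric matrix $Z_e^{t+1}$ has absolute row sums at most $D\lambda$, and Frobenius norm at most $\lambda|\mathcal A_e|^{1/2}\le\sqrt{s_e}$. So $\Delta_e+Z_e^{t+1}\in\mathcal C_e$, and
$$\Pi\Phi(\Delta+Y^t)=\Delta+Z^{t+1}. \tag{14}$$

*Contraction.* Let $\Gamma^t=B^t-\Delta-Z^t$. By (12),
$$V^t=\Delta+Y^t+PQ\Gamma^t.$$
Put $\rho_1=1-1/(2M^4)$. The map $\Pi$ is nonexpansive, and $\Phi$ has Lipschitz constant $\tau/(\tau-\lambda)=1/\rho_1$. Since $\rho\le\rho_1^2$, equation (14) gives
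$$\|\Gamma^{t+1}\|_c=\|\Pi\Phi(V^t)-\Pi\Phi(\Delta+Y^t)\|_c\le\rho_1\|\Gamma^t\|_c.$$
By (10), $\|\Gamma^0\|_c^2=\sum_ec_e\|\Delta_e\|_F^2\le M^2pN$. The choice of $T$ then gives $\|\Gamma^{T-1}\|_c\le1/8$. By (5) and (13), every entry of $V^{T-1}-\Delta$ is at most $\lambda+\eta/8<\eta/2$ in absolute value. □

**Proof of Corollary 1:** Take $s_e=2M^2s$, as (2) permits.

For (i), let $c_{(l,l')}=tn_ln_{l'}$ with $t=2/(\eta^2Nn_{\min})$. With $\bar x=\sum_ln_lx_l/N$, the sum in (4) equals $tN\sum_ln_l(x_l-\bar x)^2$. The Cauchy–Schwarz inequality gives
$$R_{(l,l')}\le\frac{n_l^{-1}+n_{l'}^{-1}}{tN}\le\eta^2.$$
Also $d_l\le tNn_l$. Substitution in (6) proves (i).

For (ii), let $c_e=2/(k\eta^2)$. Foster's identity [7] states that $\sum_ec_eR_e=L-1$. By edge-transitivity all $R_e$ are equal, and $|\mathcal E|=kL/2$, so $R_e\le\eta^2$. Here $d_l=2/\eta^2$. For the serial graph take $c_e=\eta^{-2}$, which gives $R_e=\eta^2$ and $d_l\le2/\eta^2$. In both cases (6) follows. □

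The lower bound uses a rational function that is close to one near a given point and very flat near another.

**Lemma 2** *Let $0<\delta\le1/9$ and $K\ge1$. Put $w_1=1/(1+\delta)$, $t_i=(1+i/K)/\delta$, $A=108/\delta^2$ and*
$$g(w)=\prod_{i=1}^K\frac{(1-w)(t_i+w_1)}{(1-w_1)(t_i+w)}.$$
*Then*
$$g(w)=\gamma_0+\sum_{i=1}^K\frac{\gamma_i}{1+w/t_i},\qquad\sum_{i=0}^K|\gamma_i|\le A^K.$$
*If $0<\varepsilon\le\delta/(6K)$, then $|g(w)-1|\le12K\varepsilon/\delta$ for $|w-w_1|\le\varepsilon$, and $|g(w)|\le(2\varepsilon/\delta)^K$ for $|w-1|\le\varepsilon$.*

**Proof:** We have $1-w_1\ge\delta/2$, $t_i\ge1/\delta$ and $1+t_i\le3/\delta$. The poles of $g$ are simple, which gives the expansion. Letting $w\to\infty$,
$$|\gamma_0|=\prod_i\frac{t_i+w_1}{1-w_1}\le(6/\delta^2)^K.$$
For $i\ge1$, the residue at $-t_i$ gives
$$|\gamma_i|=\frac{|\gamma_0|(1+t_i)^K}{t_i\prod_{j\ne i}|t_j-t_i|}\le\frac{|\gamma_0|\,3^KK^{K-1}}{(i-1)!\,(K-i)!}.$$
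Sum over $i$ and use $K^{K-1}/(K-1)!\le\mathrm e^K$. This yields $\sum_{i\ge1}|\gamma_i|\le(6\mathrm e)^K|\gamma_0|$. As $1+(6\mathrm e)^K\le18^K$, the first claim follows.

If $|w-w_1|\le\varepsilon$, each factor of $g$ is within $(2\varepsilon/\delta+\varepsilon)/(1-\varepsilon)\le6\varepsilon/\delta$ of one. Hence $|g(w)-1|\le\exp(6K\varepsilon/\delta)-1\le12K\varepsilon/\delta$. If $|w-1|\le\varepsilon$, then $w\ge w_1$, and each factor is at most $2\varepsilon/\delta$ in absolute value. □

**Proof of Theorem 2:** Relabel so that $n_1=n_{\min}$. Put
$$\delta=\min(1,M-1)/9,\qquad A=108/\delta^2,\qquad\eta_0=\delta/(2A^2),\qquad a=6\log A.$$

*Proof of (7).* Let $\mathbf e_j$ denote the $j$th coordinate vector. For $k=2,\dots,p$, take $\Omega_1=I+\eta(\mathbf e_1\mathbf e_k^T+\mathbf e_k\mathbf e_1^T)$ and $\Omega_l=I$ for $l\ge2$. These families belong to $\mathcal M(s,D)$ and have distinct off-diagonal structures. Each data distribution has Kullback–Leibler divergence at most $2n_1\eta^2$ from the one with all $\Omega_l=I$. Fano's inequality gives
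$$\frac14\ge1-\frac{2n_1\eta^2+\log2}{\log(p-1)}.$$
Since $p\ge5$, this implies (7).

*Proof of (8).* Let $K$ be the largest integer with $2\eta A^K\le\delta$. Then $2\le K\le\log(1/\eta)$. Since $\eta\le\delta^2/4$,
$$K-1\ge\frac{K+1}3\ge\frac{\log\{\delta/(2\eta)\}}{3\log A}\ge\frac{\log(1/\eta)}a.$$
Hence $\chi^{K-1}\ge N/n_1$.

Suppose that (8) fails for a small constant $b\le1$, and put $r=s-4$. Then $s\ge8/b$ and $r\ge s/2$, so
$$K^2\chi N\le2br,\qquad\eta^2K^2n_1N\le2br. \tag{15}$$
We derive a contradiction in five steps.

*Step 1: two hypotheses.* For $z\in\mathbb R^p$, write $x=(z_5,\dots,z_{r+4})$. Under hypothesis I, let
$$y_1=(z_1+z_2)/\sqrt2,\qquad y_0=(z_3+z_4)/\sqrt2.$$
Under hypothesis II, exchange these two definitions.

With the notation of Lemma 2, let $\alpha_i=1/t_i\le\delta$. Writing $\gamma^{\pm}=\max(\pm\gamma,0)$, define nonnegative numbers $\kappa_h$ and $\beta_{hi}$ by
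$$\kappa_0=2\eta\gamma_0^+,\qquad\kappa_1=2\eta\gamma_0^-,\qquad\alpha_i\beta_{0i}^2=2\eta\gamma_i^+,\qquad\alpha_i\beta_{1i}^2=2\eta\gamma_i^-.$$
Then $\sum_h(\kappa_h+\sum_i\alpha_i\beta_{hi}^2)\le\delta$.

Let $u$ be an $r\times2K$ matrix with columns $u_{hi}$, for $h=0,1$ and $i=1,\dots,K$. Define $\Omega_l(u)$ by
$$z^T\Omega_l(u)z=|z|^2+\mathbb I(l=1)(\delta|x|^2+2\eta y_1^2)+\sum_h\kappa_hy_h^2+\sum_{h,i}\alpha_i(u_{hi}^Tx+\beta_{hi}y_h)^2. \tag{16}$$
Always $\Omega_l(u)\succeq I$. If $\|u\|\le2$, the last sum is at most $8\delta|x|^2+2\sum_{h,i}\alpha_i\beta_{hi}^2y_h^2\le8\delta|z|^2$, and $\Omega_l(u)\preceq(1+9\delta)I\preceq MI$.

The matrices with $l\ge2$ coincide. The difference $\Omega_1-\Omega_2$ has $r$ diagonal entries equal to $\delta\ge\eta$, one $2\times2$ block of entries equal to $\eta$, and no other nonzero entries. So the family lies in $\mathcal M(s,D)$ whenever $\|u\|\le2$. Its $(1,2)$ entry changes under hypothesis I and does not change under hypothesis II.

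*Step 2: a tilted prior.* Under $\nu$, let the columns of $u$ be independent $\mathcal N(0,I/r)$ vectors. Define
$$\pi(du)\propto\prod_l\det\{\Omega_l(u)\}^{-n_l/2}\,\nu(du).$$
This prior is the same under both hypotheses.

Let $\Omega_l^\circ\succeq I$ be given by (16) without its last sum. That sum is a nonnegative form of rank at most $2K$. So $\det\Omega_l(u)/\det\Omega_l^\circ$ is always at least 1, and it is at most $2^{2K}$ when $\|u\|\le2$.

For small $b$, (15) gives $2K\le r/4$, so the singular value bound yields $\nu(\|u\|>2)\le\mathrm e^{-r/8}$. Therefore
$$\pi(\|u\|>2)\le\frac{2^{KN}\mathrm e^{-r/8}}{1-\mathrm e^{-r/8}}\le0.01, \tag{17}$$
again by (15), for small $b$.

*Step 3: the marginal likelihood.* Stack the values of $x$ and $y_h$ over all observations into $X\in\mathbb R^{N\times r}$ and $Y_h\in\mathbb R^N$. Put $W=XX^T/r$, and let $I_1$ be the diagonal projector onto the $n_1$ rows from sample 1.

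The tilt in $\pi$ cancels the determinants in the Gaussian likelihood. For fixed $X$, the vectors $Xu_{hi}$ are independent $\mathcal N(0,W)$ under $\nu$. For $v\sim\mathcal N(0,W)$,
$$\mathbb E\exp\{-\tfrac\alpha2|v+\beta Y|^2\}=\det(I+\alpha W)^{-1/2}\exp\{-\tfrac12\alpha\beta^2Y^T(I+\alpha W)^{-1}Y\}.$$
After $u$ is integrated out, the density of $(X,Y_0,Y_1)$ is thus a function of $X$ times $\exp(-\frac12\sum_hY_h^T\Lambda_hY_h)$, where
$$\Lambda_h=(1+\kappa_h)I+\sum_i\alpha_i\beta_{hi}^2(I+\alpha_iW)^{-1}+2\eta hI_1\succeq I.$$
The coordinates orthogonal to $x,y_0,y_1$ are independent standard normal variables. By the choice of $\kappa_h$ and $\beta_{hi}$,
$$\Lambda_0-\Lambda_1=2\eta\{g(W)-I_1\}.$$

The two hypotheses differ only by exchanging $Y_0$ and $Y_1$. So $X$ has the same law under both. Given $X$, the Kullback–Leibler divergence between them is
$$\tfrac12\mathrm{tr}(\Lambda_0\Lambda_1^{-1}+\Lambda_1\Lambda_0^{-1}-2I)=\tfrac12\big\|\Lambda_0^{-1/2}(\Lambda_0-\Lambda_1)\Lambda_1^{-1/2}\big\|_F^2\le2\eta^2\|g(W)-I_1\|_F^2.$$
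By Pinsker's inequality, the total variation distance between the two marginal laws of the data is at most
$$\mathbb E\min\{1,\ \eta\|g(W)-I_1\|_F\}. \tag{18}$$

*Step 4: concentration of $W$.* Let $W_0=w_1I_1+(I-I_1)$. Condition on $u$, whose columns are almost surely linearly independent. Split each row of $X$ into its projection on their span and the remainder, so that $X=X_\parallel+X_\perp$ and
$$rW=X_\parallel X_\parallel^T+X_\perp X_\perp^T.$$

By (16), the vectors in the $x$-coordinates that are orthogonal to all $u_{hi}$ are eigenvectors of $\Omega_l(u)$, with eigenvalue $1+\delta\mathbb I(l=1)$. Hence $X_\perp X_\perp^T=W_0^{1/2}GG^TW_0^{1/2}$, where $G$ is an $N\times(r-2K)$ standard Gaussian matrix. With probability at least $0.99$, its singular values lie within $\sqrt N+4$ of $\sqrt{r-2K}$.

Since $\Omega_l(u)\succeq I$, we have $\mathbb E\|X_\parallel\|_F^2\le2KN$. So $\|X_\parallel\|_F^2\le200KN$ with probability at least $0.99$.

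By (15), $K^2N\le r$ for small $b$. Thus, for an absolute constant $C_0$ and with probability at least $0.98$,
$$\|W-W_0\|\le\varepsilon:=C_0\sqrt{N/r}. \tag{19}$$
For small $b$, (15) also gives $\varepsilon\le\delta/(6K)$ and $(2\varepsilon/\delta)^2\chi\le1$. Since $\chi^{K-1}\ge N/n_1$, the second inequality implies
$$N(2\varepsilon/\delta)^{2K}\le n_1(2\varepsilon/\delta)^2. \tag{20}$$

*Step 5: conclusion.* On the event (19), Weyl's inequality places $n_1$ eigenvalues of $W$ within $\varepsilon$ of $w_1$, and the others within $\varepsilon$ of 1. Let $\hat I_1$ be the spectral projector of the first group. By Lemma 2 and (20),
$$\|g(W)-\hat I_1\|_F\le\sqrt{n_1}\,(12K+2)\,\varepsilon/\delta.$$

Let $v$ be a unit eigenvector in the first group, with eigenvalue $w$. Then
$$(w-1)(I-I_1)v=(I-I_1)(W-W_0)v.$$
Since $|w-1|\ge\delta/4$, we get $|(I-I_1)v|\le4\varepsilon/\delta$. The projectors $\hat I_1$ and $I_1$ have equal rank, so
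$$\|\hat I_1-I_1\|_F^2=2\|(I-I_1)\hat I_1\|_F^2\le32n_1\varepsilon^2/\delta^2.$$

Combining the two bounds and using (15), for small $b$,
$$\eta\|g(W)-I_1\|_F\le20\eta K\sqrt{n_1}\,\varepsilon/\delta\le20C_0\sqrt{2b}/\delta\le0.1.$$
By (18), the total variation distance between the hypotheses is at most $0.12$.

By (17), however, the assumed procedure declares $\omega_{121}\ne\omega_{122}$ with probability at least $0.74$ under hypothesis I. It does so with probability at most $0.26$ under hypothesis II. This contradiction proves (8). □

**Proof of Corollary 2:** Take $n=\lceil C_1n^\circ\log^3(pL/\eta)\rceil$ with $C_1\ge1$. Since $n^\circ\le2\sqrt p/\eta^2$, we have $\zeta\le(C+\log C_1)\log(pL/\eta)$. As $D\le1/\eta$, Corollary 1(i) applies when $C_1$ is large. This proves the upper bound.

For the lower bound, put $k=\log(1/\eta)\ge1$. By (7), $n^*\ge b\eta^{-2}$. This settles the case $L\ge s\eta^2$, where $n^\circ\le2\eta^{-2}$. By (8), at least one of the following holds:
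$$n^*\ge\frac{\sqrt{bs/L}}{\eta k},\qquad n^*\ge\frac{bs}{L\chi k^2}.$$
The first suffices in every case. The second, multiplied by $n^*\ge b\eta^{-2}$, gives $n^*\ge b\sqrt{s/L}/(\eta k\sqrt\chi)$. If $L\chi^2\le s\eta^2$, the second directly gives $n^*\ge b\sqrt{s/L}/(\eta k^2)$. □
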